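# The Limits of Thresholding Under Heterogeneous Corruption Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mean estimation for bounded distributions in a Banach space when sample $i$ is corrupted with a known probability $\lambda_i$. In Euclidean space, Chaudhuri, Li and Courtade proved that it is minimax optimal to discard all samples whose rate exceeds a threshold. We determine how far this conclusion extends. Among spaces in which uniformly consistent estimation is possible, thresholding is optimal up to constants if and only if the space has type 2. For $\ell_p$ with $1<p<2$ we find the minimax rate for every corruption pattern: when the best thresholded or reweighted mean has error $\epsilon$, the optimal error can be of order $\epsilon^{2/p}$, and no smaller. For Wasserstein estimation in dimension $d\ge4$ with rates spread evenly over $[0,1]$, the uncorrupted rate $n^{-1/d}$ remains achievable, while thresholding gives $n^{-1/(d+1)}$.

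## 1 Introduction

A dataset assembled from many sources contains samples of unequal reliability. Chaudhuri, Li and Courtade [1] formalized this as follows.

**Definition 1 ($\boldsymbol\lambda$-contamination [1]).** Fix $\boldsymbol\lambda\in[0,1]^n$. Draw $X_1,\dots,X_n$ i.i.d. from $P$ and, independently, independent bits $B_i\sim\mathsf{Bern}(\lambda_i)$. We observe $Z_i=X_i$ when $B_i=0$. The other $Z_i$ are chosen by an adversary who sees all the $X_i$ and $B_i$.

Let $N(t)=|\{i\le n:\lambda_i\le t\}|$. For distributions on the Euclidean unit ball, Theorem 1 of [1] states that the minimax squared error has order $\min_t\,(1/N(t)+t^2)$ in every dimension. So one may keep the samples below a single threshold and then ignore their rates. Per-sample reweighting is also proposed in [1] as a possible way to do better in other problems.

Thresholding and reweighting make sense in any norm. Other norms arise, for example, when a distribution is estimated under an integral probability metric. We ask for which norms thresholding stays optimal, and how much can be gained when it does not.

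### 1.1 Our results

Let $\mathcal K$ be a bounded Borel subset of a separable Banach space $\mathcal E$, and let $\mathbb B_{\mathcal E}$ be the unit ball. We assume that outliers lie in $\mathcal K$, since other observations can be replaced by a fixed point of $\mathcal K$. We sort the rates so that $\lambda_1\le\dots\le\lambda_n$, and put $\lambda_i=1$ for $i>n$.

**Definition 2 (Minimax rate, thresholding rate).** Let
$$R(\boldsymbol\lambda,\mathcal K)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu(Z)-\mu_P\|,$$
where the supremum is over adversaries and distributions $P$ on $\mathcal K$, and $\mu_P$ is the mean of $P$. Define $R_{\mathsf{thr}}(\boldsymbol\lambda,\mathcal K)$ by restricting the infimum to the following estimators:

- arbitrary symmetric functions of $Z_1,\dots,Z_m$, for any $1\le m\le n$;
- weighted means $\sum_i w_iZ_i$, for any probability vector $w$.

The geometry enters through the Rademacher averages
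$$\rho(k)=\sup_{v_1,\dots,v_k\in\mathcal V}\mathbb E\Big\|\frac1k\sum_{i=1}^k\sigma_iv_i\Big\|,\qquad \mathcal V=\Big\{\frac{x-y}2:x,y\in\mathcal K\Big\},$$
where the $\sigma_i$ are independent uniform signs. By convexity, $\rho(k)$ is nonincreasing and $k\rho(k)$ is nondecreasing. By symmetrization, the mean $\bar X_m$ of $X_1,\dots,X_m$ satisfies $\mathbb E\|\bar X_m-\mu_P\|\le2\rho(m)$.

The space has *type* $p$ if $\mathbb E\|\sum\sigma_ix_i\|\le A(\sum\|x_i\|^p)^{1/p}$ for some $A$ and all finite sequences. Its unit ball then has $\rho(k)\le Ak^{-1/q}$, where $1/p+1/q=1$. Unless stated otherwise, $\lesssim$, $\simeq$ and $C$ involve constants that depend only on $p$ or $q$.

**When thresholding is optimal.**

**Theorem 1.** *Suppose $\mathcal E$ has type $p$ for some $p>1$. Then*
$$\sup_{n,\boldsymbol\lambda}\ \frac{R_{\mathsf{thr}}(\boldsymbol\lambda,\mathbb B_{\mathcal E})}{R(\boldsymbol\lambda,\mathbb B_{\mathcal E})}<\infty\quad\Longleftrightarrow\quad\mathcal E\text{ has type }2 .$$
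*If $\mathcal E$ has no type $p>1$, then $R(\boldsymbol\lambda,\mathbb B_{\mathcal E})\ge1/16$ for all $\boldsymbol\lambda$.*

The main work is to beat thresholding in every space that has nontrivial type but not type 2. We do so through a general bound.

**Theorem 2.** *If $\rho(k)\le Ak^{-1/q}$ for all $k$, where $q>2$, then for every $\boldsymbol\lambda$,*
$$\frac1{16}\sup_{t\in[0,1]}t\,\rho\big(1+\lfloor t^2N(t)\rfloor\big)\ \le\ R(\boldsymbol\lambda,\mathcal K)\ \lesssim\ A\int_0^1\big(1+t^2N(t)\big)^{-1/q}\,dt. \tag{1}$$
*The lower bound needs no assumption on $\rho$. For each $q>2$ there is a set $\mathcal K\subset\ell_1$ with $A\lesssim1$ for which the upper bound is tight, up to constants, for all $\boldsymbol\lambda$.*

If $\rho(k)\simeq k^{-1/q}$, the two sides of (1) are within a factor $O(\log(2n))$. Indeed, the integrand is then $O(\min\{1,s/t\})$, where $s\gtrsim n^{-1/q}$ is the left side.

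**Mean estimation in $\ell_p$.** Here the gap can be closed.

**Theorem 3.** *Let $1<p<2$ and $\beta=\frac{p-1}{2-p}$. For every $\boldsymbol\lambda$,*
$$R(\boldsymbol\lambda,\mathbb B_{\ell_p})\simeq\min_{m\in[1,\infty)}\left\{\frac1{\sqrt m}+\int_0^1\min\Big\{1,\Big(\frac m{N(t)}\Big)^{\beta}\Big\}\,dt\right\}.$$
*For data in $\mathbb R^d$, the upper bound is achieved in nearly linear time.*

Formally setting $\beta=\infty$ recovers the Euclidean rate of [1]. As an example take $\lambda_i=i/n$, so that about half of the data is corrupted. Theorem 3 and Proposition 2 below give these rates.

| | No corruption | $R$ | $R_{\mathsf{thr}}$ |
|---|---|---|---|
| $1<p<3/2$ | $n^{-1/q}$ | $n^{-1/q}$ | $n^{-1/(q+1)}$ |
| $p=3/2$ | $n^{-1/3}$ | $(\log n/n)^{1/3}$ | $n^{-1/4}$ |
| $3/2<p<2$ | $n^{-1/q}$ | $n^{-1/3}$ | $n^{-1/(q+1)}$ |

**The largest possible gain.**

**Corollary 1.** *Every $\mathcal K$ of diameter $2$ satisfies $R\gtrsim R_{\mathsf{thr}}^2$, with a universal constant. For $\mathbb B_{\ell_p}$ with $1<p<2$ we have $R\gtrsim R_{\mathsf{thr}}^{2/p}$, and there are corruption patterns with $R\simeq R_{\mathsf{thr}}^{2/p}\to0$. In particular, the universal exponent $2$ cannot be lowered.*

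**Wasserstein estimation.**

**Corollary 2.** *Let $d\ge4$ and $\lambda_i=i/n$. For estimating a distribution on $[0,1]^d$ in the distance $W_1$, we have $R\simeq n^{-1/d}$ and $R_{\mathsf{thr}}\simeq n^{-1/(d+1)}$, with constants depending on $d$.*

**Upper bound techniques.** Data with corruption rate $t$ cannot locate $\mu_P$ to accuracy better than $t$. We show that it can nevertheless reveal the *sampling fluctuation* $\bar X_{2m}-\bar X_m$ to accuracy $t(t^2m)^{-1/q}$. Our estimator starts from the cleanest samples and adds these recovered fluctuations, one doubling at a time. In $\ell_p$ we use an explicit rule instead: each tail probability of a coordinate gets its own threshold, and farther tails use dirtier samples.

**Lower bound techniques.** As in [1], the adversary raises competing distributions to their pointwise maximum. We let it mask different coordinates of a hypercube at different corruption levels. Our lower bounds on $R$ use independent outliers, while our upper bounds allow the full adversary of Definition 1.

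### 1.2 Related Works

The closest work is [1], which also remarks that its Gaussian upper bound is not tight in the semi-verified setting of Charikar, Steinhardt and Valiant [2]. Chen, Compton, Kane and Li [3] combine trusted and untrusted Gaussian samples through high-accuracy list decoding. Their argument uses the known Gaussian shape, whereas we assume only boundedness.

For a single corruption rate, robust estimation has been studied in general norms [4, 5], in Wasserstein distance [6], and under Besov losses [7]. Aden-Ali et al. [8] find a different departure from Euclidean behavior in $\ell_p$, caused by heavy tails. Proposition 1 below is related in spirit to the empirical sensitivity of Iverson et al. [9].

We borrow the telescoping sum from multilevel Monte Carlo [10], the search for a nearby regular dataset from minimum distance estimation [11], and the truncation of chaining increments from [12]. We also use an entropy bound of Rudelson and Vershynin [13] and Lepski's selection rule [14].

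*Organization:* Section 2 treats general norms and Section 3 treats $\ell_p$. Section 4 lists open questions. Deferred proofs are in the appendices.

## 2 Mean Estimation in General Norms

Let $m_0$ be the largest $m\le n$ with $\lambda_m\le m^{-1/2}$, and let $t_0=m_0^{-1/2}$. Then
$$N(t)\ge m_0\ \text{ for }t\ge t_0,\qquad N(t)\le m_0\ \text{ for }t\le t_0/2. \tag{2}$$

### 2.1 Upper Bound

Rescale so that $A=1$, which gives $\mathcal V\subset\mathbb B_{\mathcal E}$. Rounding observations to a countable dense subset of $\mathcal K$ costs arbitrarily little. We may therefore take $\mathcal K$ countable, and no measurability questions arise.

Changing $tm$ terms of a Rademacher sum can move it by order $tm$. The following result, proved in Appendix A, undoes most of this damage without knowing the vectors being summed.

**Proposition 1 (Recovering a Rademacher sum).** *Let $t\ge m^{-1/2}$. There is a map $\hat s:\mathcal V^m\to\mathcal E$ with $\|\hat s(z)-\sum_iz_i\|\le2tm$ for all $z$, such that for every $v\in\mathcal V^m$,*
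$$\mathbb E_\sigma\sup_z\Big\|\hat s(z)-\sum_i\sigma_iv_i\Big\|\lesssim tm\,(t^2m)^{-1/q}.$$
*The supremum is over all $z\in\mathcal V^m$ that differ from $(\sigma_iv_i)_{i\le m}$ in at most $tm$ positions.*

Suppose $2m\le n$. The vectors $Y_i=(X_{m+i}-X_i)/2$, $i\le m$, are independent, symmetric and in $\mathcal V$. Their average is $\bar X_{2m}-\bar X_m$. We observe $z_i=(Z_{m+i}-Z_i)/2$, and $z$ differs from $Y$ in at most $W=\sum_{i\le2m}B_i$ positions.

Apply Proposition 1 with $t=4\lambda_{2m}+m^{-1/2}$, so that $\operatorname{Var}W\le\mathbb EW\le tm/2$. When $W>tm$, the error of $\hat s$ is at most $4W\le16(W-\mathbb EW)^2/(tm)$. This event contributes at most $8$ to the expected error. Therefore
$$\mathbb E\big\|\hat s(z)/m-(\bar X_{2m}-\bar X_m)\big\|\lesssim\lambda_{2m}^{1-2/q}m^{-1/q}+m^{-1/2}.$$

Let $m_j=2^jm_0$, and choose $L$ with $n/2<m_L\le n$. Our estimator is $\bar Z_{m_0}$ plus the estimated increments for $m=m_0,\dots,m_{L-1}$. Since $\mathbb E\|\bar Z_{m_0}-\bar X_{m_0}\|\le2t_0$,
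$$R\lesssim t_0+n^{-1/q}+\sum_{j=1}^L\lambda_{m_j}^{1-2/q}m_j^{-1/q}.$$
We have $\lambda^{1-2/q}\le\int_0^\lambda t^{-2/q}dt$, and $t<\lambda_{m_j}$ implies $m_j>N(t)$. Summing a geometric series inside the integral bounds the last sum by
$$C\int_0^1\big(t^2\max\{N(t),m_0\}\big)^{-1/q}dt.$$
Write $\Lambda$ for the integral in (1). The range $t\le t_0$ contributes $O(t_0)$. By (2), $t^2N(t)\ge1$ on the remaining range, which thus contributes $O(\Lambda)$. Finally $\Lambda\ge(1+n)^{-1/q}$, and $\Lambda\gtrsim t_0$ by (2). This proves the upper bound in (1).

### 2.2 Lower Bound

**Lemma 1.** *Let $v_1,\dots,v_k\in\mathcal V$. Suppose reals $a_l>0$ and integers $m_l\ge0$ satisfy*
$$\sum_la_l\le1,\qquad\sum_lm_la_l^2\le1,\qquad\sum_{l:\,m_l<i}a_l\le\lambda_i\quad(i\le n).$$
*Then $R(\boldsymbol\lambda,\mathcal K)\ge\frac1{16}\mathbb E\|\sum_l\sigma_la_lv_l\|$.*

*Proof.* Write $v_l=(x_l^+-x_l^-)/2$ with $x_l^\pm\in\mathcal K$. Put $\pi_l=(a_l+m_la_l^2)/2$ and $\gamma_l=a_l/(4\pi_l)\le1/2$. Let $P_\sigma$ give mass $\pi_l(1\pm\sigma_l\gamma_l)/2$ to $x_l^\pm$, and the remaining mass to a fixed point. We treat all these atoms as distinctly labeled, which only helps the estimator. The mean of $P_\sigma$ is a constant plus $\frac14\sum_l\sigma_la_lv_l$.

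For sample $i$, add mass $a_l/4$ to the lighter atom of every pair with $m_l<i$, and normalize. The normalizing constant does not depend on $\sigma$ and is at most $1+\lambda_i$. The resulting law dominates $(1-\lambda_i)P_\sigma$, so independent outliers can produce it. It does not depend on $\sigma_l$ when $m_l<i$.

Flipping $\sigma_l$ therefore changes the law of the data by a KL divergence of at most
$$m_l\pi_l\gamma_l\log\frac{1+\gamma_l}{1-\gamma_l}\le3m_l\pi_l\gamma_l^2\le\frac38 .$$
By Pinsker's inequality, under the uniform prior every guess of $\sigma_l$ fails with probability at least $1/4$.

Let $\sigma'$ be a fresh draw from the posterior, so that $\mathbb E|\sigma_l-\sigma_l'|\ge1/2$. The likelihood factors over $l$. Given the data, the differences $\sigma_l-\sigma_l'$ are thus independent and symmetric. With fresh signs $\varepsilon_l$, the triangle inequality gives
$$2\,\mathbb E\|\hat\mu-\mu_{P_\sigma}\|\ge\frac14\mathbb E\Big\|\sum_l\varepsilon_l|\sigma_l-\sigma'_l|a_lv_l\Big\|\ge\frac18\mathbb E\Big\|\sum_l\varepsilon_la_lv_l\Big\|.$$
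The last step uses Jensen's inequality and the contraction principle. ∎

Taking $k=1+\lfloor t^2N(t)\rfloor$, $a_l=t/k$ and $m_l=N(t)$ gives the lower bound in (1). The example that attains the upper bound is in Appendix B.2.

Taking $k=m_l=m$ and $a_l=1/m$ also shows that any estimator based on $m$ clean samples has worst-case error at least $\rho(m)/16$.

### 2.3 Minimax Optimality of Thresholding

The next result is proved in Appendix B.1. It shows in particular that reweighting the mean never improves on thresholding by more than a constant factor.

**Proposition 2.** *With universal constants, $R_{\mathsf{thr}}(\boldsymbol\lambda,\mathcal K)\simeq\min_{m\le n}\{\rho(m)+\rho(1)\lambda_m\}$.*

*Proof of Theorem 1.* If $\mathcal E$ has type 2 with constant $A$, then $R_{\mathsf{thr}}\lesssim At_0$. Choosing $t=t_0/2$ in (1) and using (2) gives $R\ge t_0/32$.

Next, boundedness of $\sqrt k\rho(k)$ implies type 2. This is due to Pisier (see [15]), and the proof is short. Given nonzero $x_l$ with $\sum\|x_l\|^2=1$, let $Y=\pm x_l/\|x_l\|$, each with probability $\|x_l\|^2/2$. The central limit theorem for copies of $Y$ gives $\mathbb E\|\sum g_lx_l\|\le\sup_k\sqrt k\rho(k)$ for independent standard Gaussians $g_l$. Gaussian averages dominate Rademacher averages up to a constant.

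Now suppose $\mathcal E$ has type $p\in(1,2)$ with constant $A$, but not type 2. Take $k$ clean samples and $n-k$ samples of rate $\epsilon=\rho(k)$. Proposition 2 and (1) give
$$R_{\mathsf{thr}}\simeq\epsilon,\qquad R\lesssim A\big(\epsilon\,(k\epsilon^2)^{-1/q}+n^{-1/q}\big). \tag{3}$$
Since $k\rho(k)^2$ is unbounded and $n$ can be arbitrarily large, the ratio is unbounded.

Finally, a space with no type $p>1$ contains almost isometric copies of every $\ell_1^k$ [16]. Then $\rho\equiv1$, and $t=1$ in (1) gives $R\ge1/16$. ∎

*Proof of Corollary 1.* Here $\rho(1)=1$. Let $3t=\min_{m\le n}\{\rho(m)+\lambda_m\}\le2$, so that $t\simeq R_{\mathsf{thr}}$. If $N(t)=0$, then (1) gives $R\ge t/16$. Otherwise $m=N(t)$ satisfies $\rho(m)\ge2t$ and $1+\lfloor t^2m\rfloor\le m$, so $R\ge t^2/8$.

In $\ell_p$ we have $\rho(k)=k^{-1/q}$. Hence $m\le t^{-q}$, and (1) gives $R\gtrsim t\,(t^{2-q})^{-1/q}=t^{2/p}$. The pattern in (3) with $n=k^2$ attains this bound. ∎

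*Proof of Corollary 2.* Let $\mathcal K$ be the set of point masses in the Kantorovich–Rubinstein space of $[0,1]^d$. Its dual ball consists of the 1-Lipschitz functions vanishing at the origin, and $\|\mu_P-\mu_Q\|=W_1(P,Q)$. Projecting an estimate onto the probability measures at most doubles its error.

The dual ball has uniform entropy $O(\epsilon^{-d})$ at scale $\epsilon$ [17], so Dudley's integral gives $\rho(k)\lesssim k^{-1/d}$. Bumps of either sign on a grid of $k$ points give $\rho(k)\gtrsim k^{-1/d}$. Since $1+t^2N(t)\ge nt^3$ and $d>3$, both sides of (1) have order $n^{-1/d}$. Proposition 2 gives $R_{\mathsf{thr}}\simeq\min_m(m^{-1/d}+m/n)\simeq n^{-1/(d+1)}$. ∎

## 3 Mean Estimation in $\ell_p$

Write $\Phi(m)$ for the integral in Theorem 3. It is continuous and nondecreasing, with values in $(0,1]$. Fix the real number $m\ge1$ for which
$$\Phi(m)=m^{-1/2}=:\delta .$$
The minimum in Theorem 3 lies in $[\delta,2\delta]$, so we must show $R\simeq\delta$. The set $\{t\in[0,1]:N(t)<u\}$ has length $\lambda_{\lceil u\rceil}$. Hence Fubini's theorem gives
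$$\delta=\int_1^\infty\lambda_{\lceil my\rceil}\,\beta y^{-\beta-1}dy\ \ge\ \lambda_{\lceil m\rceil}. \tag{4}$$

### 3.1 Upper Bound

If $\delta=1$, output $0$. Otherwise $\delta\ge(m/n)^\beta$, which means $n\ge\delta^{-q}$. Put $T=\delta^{-1/(p-1)}$. For $0\le x\le T$ and $z\in\mathbb R$, define
$$M(x)=\big\lceil m\max\{1,x\}^{2-p}\big\rceil,\qquad w_i(x)=\frac{\mathbb I\{i\le M(x)\}}{M(x)},\qquad\psi_i(z)=\operatorname{sgn}(z)\int_0^{\bar z}w_i(x)\,dx,$$
where $\bar z=\min\{|z|,T\}$. Note that $M(T)=\lceil\delta^{-q}\rceil\le n$. In effect, the tail probability at height $x$ is estimated from the $M(x)$ cleanest samples.

We have $\sum_i\psi_i(z)=\operatorname{sgn}(z)\bar z$ and $|\psi_i(z)|\le\delta^2\bar z^{\,p-1}/(p-1)$. It follows that
$$\Big|z-\sum_i\psi_i(z)\Big|\le\delta|z|^p,\qquad\sum_i\psi_i(z)^2\lesssim\delta^2\bar z^{\,p},\qquad\sum_i\psi_i(z)^4\lesssim\delta^6\bar z^{\,3p-2}. \tag{5}$$

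Let $c_i=\int_0^Tw_i(x)\max\{1,x\}^{-p}dx$. Then $c_i\le2\delta^2$ and $|\psi_i(z)|\le c_i(1+|z|^p)$. Substituting $y=x^{2-p}$ and using (4),
$$\sum_i\lambda_ic_i\le\lambda_{\lceil m\rceil}+\int_1^T\lambda_{M(x)}x^{-p}dx\le\delta+\frac{\delta}{p-1}=q\delta .$$
Put $W=\sum_iB_ic_i$. By Chebyshev's inequality, the event $G=\{W\le2q\delta\}$ fails with probability at most $\delta$.

**The estimator.** We treat each coordinate separately. For now, $X_i,Z_i,\mu\in[-1,1]$ denote the values in one fixed coordinate. For $\tau\in\{2^j:j\in\mathbb Z\}$, let
$$\hat\mu_\tau=\tau\sum_i\psi_i(Z_i/\tau),\qquad h(y)=\sup\{\tau:|y-\hat\mu_\tau|>(4q+2)\delta\tau\},$$
with $\sup\emptyset=0$. Since $|\hat\mu_\tau|\le1$, the function $h$ is finite. Its sublevel sets are compact, so it has a minimizer $\hat\mu$. For every $\tau>h(\mu)$, both $\hat\mu$ and $\mu$ are within $(4q+2)\delta\tau$ of $\hat\mu_\tau$. Thus
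$$|\hat\mu-\mu|\lesssim\delta\,h(\mu). \tag{6}$$

**Analysis.** Define
$$\alpha=\mathbb E|X_1|^p,\qquad U=\alpha+\frac1\delta\sum_iB_ic_i\big(|X_i|^p+|Z_i|^p\big),\qquad\xi_\tau=\sum_i\big(\psi_i(X_i/\tau)-\mathbb E\psi_i(X_i/\tau)\big).$$
The bounds above give $|\hat\mu_\tau-\mu|\le\tau\,(2W+|\xi_\tau|+\delta U/\tau^p)$. On $G$ this implies
$$h(\mu)^p\le U+\sum_{\tau:\,\tau^p\ge\alpha}\tau^p\,\mathbb I\{|\xi_\tau|>\delta\}. \tag{7}$$
By (5) and Markov's inequality for the fourth moment,
$$\Pr[|\xi_\tau|>\delta]\lesssim\alpha^2\tau^{-2p}+\delta^2\,\mathbb E\min\{|X_1|/\tau,T\}^{3p-2}.$$
Multiply by $\tau^p$ and sum over $\tau^p\ge\alpha$. The first term gives $O(\alpha)$. Inside the expectation, the second term decays geometrically on both sides of $\tau=|X_1|/T$. It therefore gives $O(\delta^2T^{2p-2}\alpha)=O(\alpha)$. So the sum in (7) has expectation $O(\alpha)$.

Now add over coordinates. The values of $\alpha$ sum to at most $1$, and those of $U$ sum to at most $1+2W/\delta$. By (6) and (7), the full vectors satisfy
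$$\mathbb E\big[\|\hat\mu-\mu_P\|_p^p\,\mathbb I_G\big]\lesssim\delta^p .$$
Replace $\hat\mu$ by $0$ if $\|\hat\mu\|_p>2$. This does not increase the error, and it caps the error at $3$. Since $\Pr[G^c]\le\delta$, we conclude that $R\lesssim\delta$.

In $\mathbb R^d$, omitting the scales $\tau<d^{-1/p}$ adds $O(\delta)$ to the error. The scales $\tau>1/\delta$ exclude no point of $[-1,1]$. Only $O(\log(2nd))$ scales remain, and each $\psi_i$ can be evaluated from a table of $\int_0^x du/M(u)$. The running time is thus nearly linear.

### 3.2 Lower Bound

If $N(\delta/4)<m$, then (1) with $t=\delta/4$ gives $R\ge\delta/64$.

Otherwise let $t$ range over the powers of two in $[\delta/4,1/2]$. Put $\omega_t=(m/N(t))^\beta\le1$ and $S=\sum_tt\omega_t$. The integrand of $\Phi$ is nonincreasing in $t$, so $S\ge\delta/2$. Hence $N(t)tS/\omega_t\ge1/8$, and
$$k_t:=\lceil N(t)tS/\omega_t\rceil\le8N(t)tS/\omega_t=8mSt\,\omega_t^{-1/(p-1)}.$$

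Apply Lemma 1 to distinct standard basis vectors, using $k_t$ of them with $a_l=t/(2k_t)$ and $m_l=N(t)$ for each $t$. Then $\sum a_l\le1$ and $\sum m_la_l^2\le\sum_tt\omega_t/(4S)\le1$. The third condition holds because $N(t)<i$ forces $t<\lambda_i$, and the corresponding values $t/2$ sum to at most $\lambda_i$. Finally,
$$\sum_la_l^p=\sum_t(t/2)^pk_t^{1-p}\gtrsim(mS)^{1-p}\sum_tt\omega_t=\delta^{2p-2}S^{2-p}\gtrsim\delta^p .$$
So $R\gtrsim\delta$, which completes the proof of Theorem 3. ∎

## 4 Discussion and Future Work

The sufficiency of one threshold for bounded distributions is a consequence of type 2. Without it, samples far above the best threshold can improve the error polynomially.

For an individual space with $\rho(k)\simeq k^{-1/q}$, Theorem 2 can leave a logarithmic gap. We do not know whether the rate of Theorem 3 is an upper bound in every space of type $p$. The estimator behind Proposition 1 is not efficient, and an efficient version for Schatten norms would be useful. Our constants also deteriorate as $p$ approaches $1$ or $2$.

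## A Recovering a Rademacher Sum: Proofs

Throughout, $\rho(k)\le k^{-1/q}$. Let $\mathcal F$ be the dual unit ball, viewed as a class of odd functions $\mathcal V\to[-1,1]$. Set
$$\kappa=\frac1{6q},\qquad r=12q^2,\qquad\text{so that}\quad\frac\kappa q=\frac2r .$$

### A.1 Entropy and Chaining

A class *$a$-shatters* a set if there is a level function $\ell$ such that every pattern of the alternatives $f\le\ell$ and $f\ge\ell+a$ on that set is realized by some $f$ in the class. We use the following special case of [13, inequality (1.4)].

> There are universal $c\in(0,1)$ and $C$ with the following property. If a subset of $[-1,1]^M$ $c$-shatters no set of more than $d\ge1$ coordinates, then it splits into at most $\exp(Cd\log^2(e+M/d))$ cells of $\ell_\infty$-diameter at most $1/2$.

The next lemma is a form of [13, Theorem 1.3]. We derive the version we need.

**Lemma 2.** *There is $C_0=C_0(q)$ such that, for every finitely supported probability measure $Q$ on $\mathcal V$ and every $H\ge1$, the class $\mathcal F$ contains a $C_0H^{-1/q}$-net in $L_r(Q)$ of size at most $e^H$.*

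*Proof.* If $\mathcal F$ $a$-shatters $k$ points, then $\rho(k)\ge a/2$, so $k\le(2/a)^q$.

Fix $M$ points of $\mathcal V$. After translating and rescaling, the quoted bound splits any cell of $\ell_\infty$-diameter at most $b\le2$ into $\exp(Cb^{-q}\log^2(e+Mb^q))$ cells of diameter at most $b/2$. Iterate from $b=2$. For any power of two $a\le1$, this splits $\mathcal F$ into $\exp(Ca^{-q}\log^2(e+Ma^q))$ cells of diameter at most $a$.

Let $0<\eta\le1$, and suppose $e^h\ge2$ functions in $\mathcal F$ pairwise satisfy $Q(|f-g|>a)>\eta$. Draw $M=\lceil2h/\eta\rceil$ points from $Q$. With positive probability, every pair differs by more than $a$ at one of them. Thus $ha^q\le C\log^2(e+4ha^q/\eta)$, which gives $h\lesssim a^{-q}\log^2(e/\eta)$. A maximal such family yields a partition of $\mathcal F$ into $\exp(Ca^{-q}\log^2(e/\eta))$ cells, within each of which $Q(|f-g|>2a)\le2\eta$.

Intersect these partitions for the parameters $(2^ia,\,2^{-(r+1)i})$, $0\le i\le\log_2(1/a)$. There are at most $\exp(Ca^{-q})$ cells. Within a cell,
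$$\int|f-g|^rdQ\le(2a)^r+\sum_{i\ge0}(2^{i+2}a)^r\,2^{1-(r+1)i}\lesssim a^r .$$
Choose $a$ to be a suitable constant multiple of $H^{-1/q}$. For bounded $H$, a single point suffices. ∎

For $u\in\mathbb R^m$, write $\|u\|_{L_r}=(\frac1m\sum_i|u_i|^r)^{1/r}$.

**Lemma 3.** *Let $v\in\mathcal V^m$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Let $\mathcal U$ be a set of vectors $(\phi(f(v_i)-g(v_i)))_{i\le m}$ with $f,g\in\mathcal F$, each having at most $\eta m$ nonzero entries. If $H\ge1$ and $H\ge\min\{\log|\mathcal U|,\eta m\}$, then*
$$\mathbb E\sup_{u\in\mathcal U}|\langle\sigma,u\rangle|\lesssim\eta^{1/2-1/r}\sqrt m\,H^{1/2-1/q}.$$

*Proof.* By Lemma 2, $\mathcal U$ contains an $O(2^{-l/q})$-net in $L_r$ of size at most $\exp(2^{l+1})$, for each $l\ge0$. By Hölder's inequality, a vector $w$ with at most $2\eta m$ nonzero entries has Euclidean norm
$$\|w\|_2\le(2\eta)^{1/2-1/r}\sqrt m\,\|w\|_{L_r}.$$
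Chain from $0$ through the nets with $2^l\le H$. By Massart's lemma, link $l$ contributes $O(\eta^{1/2-1/r}\sqrt m\,2^{l(1/2-1/q)})$. These terms sum to the stated bound because $q>2$.

The final remainders have Euclidean norm $O(\eta^{1/2-1/r}\sqrt m\,H^{-1/q})$. If $\log|\mathcal U|\le H$, apply Massart's lemma once more. If $\eta m\le H$, use $\|w\|_1\le\sqrt{2H}\|w\|_2$. ∎

### A.2 Proof of Proposition 1

For $t>1/2$, take $\hat s=0$. Assume $t\le1/2$, and put $k=t^2m\ge1$. The target error is
$$\Delta=tmk^{-1/q}=\sqrt m\,k^{1/2-1/q}\ge1 .$$

We will replace each $f\in\mathcal F$ by a uniformly close nonlinear function whose Rademacher sum is $O(\Delta)$. The replacement depends on the data, which is partly corrupted. We therefore build it from a random pool of indices, small enough to allow a union bound over the corrupted positions in the pool.

**Parameters.** Let $J=\lfloor(1-3\kappa)\log_2(1/t)\rfloor$, so that $t^{1-3\kappa}\le2^{-J}\le2t^{1-3\kappa}$. For $0\le j\le J$, set
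$$H_j=k2^{\kappa j},\qquad\epsilon_j=C_0H_j^{-1/q},\qquad a_j=2^{1+j/r}\epsilon_j=2C_0k^{-1/q}2^{-j/r}.$$
The pool $I\subset[m]$ contains each index independently with probability $\theta=t^{1+\kappa}$. Let $b=2k/(\kappa\log(1/t))\lesssim k$. Call $S\subset I$ *admissible* if $|I\setminus S|\le2b$.

**The estimator.** A sequence $y\in\mathcal V^m$ and an admissible $S$ define a seminorm
$$\|f\|_S=\Big(\frac1{|S|}\sum_{i\in S}|f(y_i)|^r\Big)^{1/r},$$
taken to be zero if $S$ is empty. By Lemma 2 there are maps $\pi_0,\dots,\pi_J:\mathcal F\to\mathcal F$ such that $\pi_j$ takes at most $e^{H_j}$ values and $\|f-\pi_jf\|_S\le\epsilon_j$. Fix one choice of these maps *for each seminorm*. They then depend only on $(y_i)_{i\in S}$, and are unaffected by sign changes of the $y_i$.

Put $\pi_{J+1}f=f$ and $\phi_j(x)=\operatorname{sgn}(x)(|x|-3a_j)_+$, and define
$$g_{S,f}=\pi_0f+\sum_{j=0}^J\phi_j\circ(\pi_{j+1}f-\pi_jf). \tag{8}$$
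This function is odd, and
$$\sup_{\mathcal V}|f-g_{S,f}|\le3\sum_ja_j\lesssim k^{-1/q}. \tag{9}$$
Measure the irregularity of $y$ by
$$D(y)=\max_{S\text{ admissible}}\ \sup_{f\in\mathcal F}\Big|\sum_{i=1}^mg_{S,f}(y_i)\Big| .$$

Call $y$ *compatible* with $z$ if they differ in at most $tm$ positions, of which at most $b$ lie in $I$. Among the sequences compatible with $z$, choose $\hat y$ minimizing $D$ to within $1$. Define $\hat s(z)=\mathbb E_I\sum_i\hat y_i$. Compatibility gives $\|\hat s(z)-\sum_iz_i\|\le2tm$.

**Step 1: compatible regular sequences have close sums.** Fix $y=(\sigma_iv_i)_i$, and fix $z$ differing from $y$ in at most $tm$ positions. The number $V$ of these positions that lie in $I$ satisfies $\mathbb E\,t^{-\kappa V}\le\exp(tm\theta t^{-\kappa})=e^k$. Hence $\Pr[V>b]\le e^{-k}$.

If $V\le b$, then $y$ is compatible with $z$, so $D(\hat y)\le D(y)+1$. The set $S=\{i\in I:y_i=\hat y_i\}$ is admissible, and it produces the same functions $g_{S,f}$ for $y$ and for $\hat y$. The two sequences differ in at most $2tm$ positions. By (9),
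$$\Big\|\sum_i\hat y_i-\sum_iy_i\Big\|=\sup_{f\in\mathcal F}\sum_i\big(f(\hat y_i)-f(y_i)\big)\le2D(y)+C\Delta. \tag{10}$$
Whether or not $V\le b$, the left side is at most $4tm$.

**Step 2: the pool represents the whole sequence.** Call $I$ *good* if $|I|\le2\theta m$ and, for all $j\le J$ and $u\in\mathcal F-\mathcal F$,
$$|\{i\le m:|u(v_i)|>3a_j\}|\le\frac2\theta\,|\{i\in I:|u(v_i)|>a_j\}|+C2^{-J}m. \tag{11}$$
This event involves neither $\sigma$ nor $z$. We claim that it fails with probability at most $2e^{-k/3}$.

The size condition fails with probability at most $e^{-\theta m/3}\le e^{-k/3}$. For (11), apply Lemma 2 to the uniform measure on $v_1,\dots,v_m$ with $H_*=H_Jt^{-\kappa}\le kt^{-2\kappa}$. Call the resulting net $\mathcal N$. Each $u$ is within $2\epsilon_Jt^{2/r}\le a_jt^{2/r}$ of some $u_0\in\mathcal N-\mathcal N$ in $L_r$. So $|u(v_i)-u_0(v_i)|>a_j$ for at most $t^2m=k$ indices.

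There are at most $(J+1)e^{2H_*}$ sets of the form $T=\{i:|u_0(v_i)|>2a_j\}$. Each satisfies $\mathbb E\,e^{-|T\cap I|}\le e^{-\theta|T|/2}$. With probability at least $1-e^{-k}$, all of them therefore obey
$$\theta|T|/2\le|T\cap I|+2H_*+k+\log(J+1)\le|T\cap I|+Ckt^{-2\kappa}.$$
The left side of (11) is at most $|T|+k$, and $|T\cap I|\le|\{i\in I:|u(v_i)|>a_j\}|+k$. Since $kt^{-2\kappa}/\theta=t^{1-3\kappa}m\le2^{-J}m$, this proves the claim.

**Step 3: random signs are regular.** Fix a good $I$. We show that $\mathbb E_\sigma D(y)\lesssim\Delta$. The functions $g_{S,f}$ do not depend on $\sigma$, and $g_{S,f}(y_i)=\sigma_ig_{S,f}(v_i)$. The number of admissible sets is at most
$$t^{-2b}(1+t)^{|I|}\le e^{4k/\kappa+2k}.$$

The increment $u=\pi_{j+1}f-\pi_jf$ has $\|u\|_S\le2\epsilon_j$. By Markov's inequality, $|u(v_i)|>a_j$ for at most $2^{-j}|I|+2b$ indices of $I$. By (11) and $b/\theta\lesssim2^{-J}m$, the vector $(\phi_j(u(v_i)))_i$ has $O(2^{-j}m)$ nonzero entries.

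Apply Lemma 3 to each term of (8), letting $S$ and $f$ vary.

- For $\pi_0f$, take $\eta=1$ and $H=Ck$. The contribution is $O(\Delta)$.
- For $j<J$, take $\eta=C2^{-j}$ and $H=CH_j$. The contribution is $O(2^{-j(1/2-1/r-\kappa/2)}\Delta)=O(2^{-j/4}\Delta)$.
- For $j=J$, take $\eta=C2^{-J}$ and $H=\eta m\ge1$. Since $3\kappa+1/r\le1/q$, the contribution is at most a constant times
$$t^{(1-3\kappa)(1-1/q-1/r)}m^{1-1/q}\le t^{1-2/q}m^{1-1/q}=\Delta .$$

These contributions sum to $O(\Delta)$.

**Conclusion.** Averaging (10) over $I$ and including the failure events gives
$$\Big\|\hat s(z)-\sum_iy_i\Big\|\le\mathbb E_I\big[(2D(y)+C\Delta)\,\mathbb I\{I\text{ is good}\}\big]+12\,tm\,e^{-k/3}.$$
The right side does not depend on $z$. Its expectation over $\sigma$ is $O(\Delta)$, by Step 3 and $e^{-k/3}\lesssim k^{-1/q}$. ∎

## B Lower Bounds: Proofs

### B.1 Proof of Proposition 2

Normalize so that $\rho(1)=1$, and fix $x,y\in\mathcal K$ with $\|x-y\|\ge1$. The mean of $Z_1,\dots,Z_m$ has error at most $2\rho(m)+2\lambda_m$, which gives the upper bound.

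*Symmetric functions of $Z_1,\dots,Z_m$.* The adversary may leave the data unchanged, so the error is at least $\rho(m)/16$. Let $m'=\lceil m/2\rceil$ and $t=\lambda_{m'}$. Since $\rho(m)\ge\rho(m')/2$, it remains to show that the error is $\gtrsim t$. If $mt\le64$, this follows from $\rho(m)\ge1/m$.

Otherwise compare $P_0=\delta_x$ with $P_1=(1-\frac t{32})\delta_x+\frac t{32}\delta_y$. Under $P_1$ the adversary does nothing. Under $P_0$ it draws $Y\sim\mathsf{Bin}(m,t/32)$ and places $\min\{Y,W\}$ copies of $y$ among the first $m$ samples, where $W=\sum_{i\le m}B_i$.

Since $\mathbb EW\ge mt/2$, Chebyshev's inequality gives $\Pr[W<mt/4]\le1/8$. Markov's inequality gives $\Pr[Y>mt/4]\le1/8$. The two laws of the unordered sample are thus within total variation distance $1/4$. Le Cam's method gives error $\gtrsim t$.

*Weighted means.* With $P=\delta_x$ and all outliers at $y$, the error is at least $w^\top\boldsymbol\lambda$. Let $m=N(2w^\top\boldsymbol\lambda)$. Then $\sum_{i\le m}w_i\ge1/2$ and $\lambda_m\le2w^\top\boldsymbol\lambda$. On unchanged data, average over permutations of the first $m$ samples and integrate out the others. Jensen's inequality gives
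$$\sup_P\mathbb E\Big\|\sum_iw_iX_i-\mu_P\Big\|\ge\frac12\sup_P\mathbb E\|\bar X_m-\mu_P\|\ge\frac{\rho(m)}{32}.$$
The error is therefore $\gtrsim\rho(m)+\lambda_m$. ∎

### B.2 A Set That Attains the Upper Bound in Theorem 2

Split the coordinates of $\ell_1$ into blocks of sizes $2^j$, $j\ge0$. Let $\mathcal K$ consist of the vectors that have exactly one nonzero entry in each block $j$, equal to $\pm2^{-j/q}$. Comparing the $\ell_1$ and $\ell_2$ norms in each block gives
$$\rho(k)\le\sum_j2^{-j/q}\min\{1,\sqrt{2^j/k}\}\lesssim k^{-1/q}.$$

Let $t$ range over $\frac12,\frac14,\dots$. The integral in (1) is at most $\sum_tt\,(1+t^2N(t))^{-1/q}$. The terms with $t^2N(t)<1$ sum to at most twice the largest such $t$, which is $O(R)$ by the lower bound in (1). For each remaining $t$, put $j(t)=\lceil\log_2(t^2N(t))\rceil$. These indices are distinct, because doubling $t$ multiplies $t^2N(t)$ by at least $4$.

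Under $P_\sigma$, the blocks are independent and the nonzero position in each block is uniform. In block $j(t)$, the sign at position $l$ has mean $\sigma_{t,l}\,t/4$. All other signs are unbiased.

For sample $i$, consider the law in which the blocks $j(t)$ with $t<\lambda_i$ are made unbiased. The density of $P_\sigma$ relative to this law is at most $\prod_{t<\lambda_i}(1+t/4)\le e^{\lambda_i/2}$. So this law dominates $(1-\lambda_i)P_\sigma$, and independent outliers can produce it.

Flipping one $\sigma_{t,l}$ now changes the law of the data by a KL divergence of at most $3N(t)2^{-j(t)}(t/4)^2\le3/16$. It moves one coordinate of the mean by $2^{-j(t)(1+1/q)}\,t/2$. Since the $\ell_1$ loss adds over coordinates, Assouad's lemma gives
$$R\gtrsim\sum_{t:\,t^2N(t)\ge1}t\,2^{-j(t)/q}\gtrsim\sum_{t:\,t^2N(t)\ge1}t\,\big(1+t^2N(t)\big)^{-1/q}.$$
This completes the proof of Theorem 2. ∎
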